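# Globally Optimal Localized Training for Mean-Field Multi-Agent Reinforcement Learning: A Random Partition Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent reinforcement learning (MARL) on a *network of states*, identical agents move on a graph $(\mathcal S,\mathcal E)$ and act on what they see at their own state. Gu, Guo, Wei and Xu introduced localized training for this problem. Under six assumptions they bounded the optimality gap by $O(|\mathcal S|^{1/2}B^{-1/2}+|\mathcal S||\mathcal A|^{1/4}(\gamma^{k/8}+T^{-1/4}))$, for batch size $B$, localization radius $k$ and $T$ iterations.

This paper removes all six assumptions. For every graph and every model with bounded rewards, a new algorithm attains the gap $O(C|\mathcal S|^{1/2}B^{-1/2}+\gamma^{k/2}+T^{-1}\log|\mathcal S|)$ with $B$ episodes in total and $T+O(k^2)$ rounds of communication between neighbors. For neural policies, $C$ is independent of the width and of the number of agents. For the class of all decentralized policies, $C$ is polynomial on graphs of bounded degree, and $\widetilde O(\epsilon^{-2})$ episodes give accuracy $\epsilon$.

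Lower bounds show that the orders $|\mathcal S|^{1/2}B^{-1/2}$ and $T^{-1}\log|\mathcal S|$ are optimal and that $C$ must be large in the worst case. The algorithm searches exhaustively within clusters of states, and we show that the underlying problem is NP-hard.

**Keywords:** Multi-Agent Reinforcement Learning, Mean-field Control, Global Optimality, Distributed Algorithms

## 1 Introduction

Multi-agent reinforcement learning (MARL) is a natural tool for ride-sharing, traffic control and packet routing, where a large population shares one objective. A central learner scales poorly in such systems, so both the training and the learned policies should be local. The difficulty is that local improvements of a decentralized policy need not lead to the best one.

Two network models have been studied. In a *network of agents*, each agent stays at one node. Localized actor-critic methods then reach approximate stationary points (Qu, Wierman and Li [14]; Wang, Dai, Yu and Ren [17]). Global guarantees have required more. Zhang et al. [20] use entropy regularization and limit the strength of the interactions. Zhang, Murthy, Shi and Wierman [19] show, for average rewards, that decentralized policy gradient can stop at suboptimal points, and they recover global convergence through strong regularization. Wang, Zhang, Huang and Liu [18] assume gradient domination and obtain the rate $T^{-1/2}$ above an error floor, with $O(\epsilon^{-6})$ transitions.

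In a *network of states*, the agents move from node to node. Gu, Guo, Wei and Xu [5] proposed *localized training and decentralized execution* (LTDE) for this model. Their main result, Theorem 5.10, states that a neural actor-critic with $T$ iterations and batch size $B$ satisfies
$$\min_{t\le T}\mathbb E[J(\theta^*)-J(\theta(t))]=O\Big(|\mathcal S|^{1/2}B^{-1/2}+|\mathcal S||\mathcal A|^{1/4}\big(\gamma^{k/8}+T^{-1/4}\big)\Big).\tag{1.1}$$
The width and the number of critic samples per iteration are both $\Omega(T^8)$, so accuracy $\epsilon$ costs at least of order $(|\mathcal S|/\epsilon)^{36}$ samples. Of the six assumptions, one cannot hold as stated, and another nearly forces every stationary policy to be optimal (Proposition 2.1). This leaves open whether localized training can find the optimum of a general model, and at what cost.

**Our work.** We give an algorithm, LTDE-Cluster-AC, whose output satisfies, for fixed $\gamma$ and any model with bounded rewards,
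$$\mathbb E[J^*-J(\widehat\Pi)]=O\Big(C|\mathcal S|^{1/2}B^{-1/2}+\gamma^{k/2}+\frac{\log|\mathcal S|}{T}\Big).\tag{1.2}$$
Here $B$ counts all episodes, and $T$ counts the rounds of communication used by the actor. On grids and other graphs of doubling volume growth, the logarithm disappears.

The analysis has three components. First, the reward at a given state and time depends only on a space-time cone. Second, its mean can be estimated locally for all policies at once. We give two such critics, one with $C$ independent of the number of agents and one with $C$ polynomial at bounded degree. Third, a random partition of the graph cuts few cones, so its clusters can be optimized separately.

**Our contribution.** Compared with (1.1), the bound (1.2) needs none of the assumptions, multiplies the exponents of $\gamma^k$ and $1/T$ by four, and replaces their prefactor $|\mathcal S||\mathcal A|^{1/4}$ by at most $\log|\mathcal S|$. It holds at every width, and also against the best of *all* decentralized policies. It carries over to the networks of agents of [14] without regularization or gradient domination (Remark 5.4). We also prove matching lower bounds in $B$ and $T$. To our knowledge, no such unconditional guarantee was known in either model.

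There are two costs: the constant $C$ is large, and the local optimization can take exponential time. Theorem 6.2 shows that, without assumptions, the first is unavoidable and the optimization problem is NP-hard. We make no new claim about the gradient algorithm of [5].

Several tools are borrowed. The partition is that of Calinescu, Karloff and Rabani [3], with a volume-ratio estimate as in Mendel and Naor [12]. Solving each cluster exactly is standard for graphical models (Jung and Shah [8]) and in distributed optimization (see Chang and Li [4]). The first critic reuses trajectories as in Kearns, Mansour and Ng [10]; importance ratios restricted to neighborhoods appear in Shi et al. [16]. The second adapts reward-free and layer-by-layer exploration (Jin et al. [7]; Qiao et al. [13]) to a factored model (Kearns and Koller [9]). The communication lower bound uses the obstruction to local coordination studied by Hutchcroft, Rospuskova and Tamuz [6], and the edge subdivision device discussed in [4].

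**Notation.** $\mathcal N_s^j$ is the set of states within distance $j$ of $s$, $\mathcal N_s=\mathcal N_s^1$, and $f(j)=\max_s|\mathcal N_s^j|$. We write $(z)_+=\max\{z,0\}$, and $\widetilde O$ hides logarithmic factors. Statements about [5] refer to its arXiv text.

## 2 Mean-field MARL on a Network of States

### 2.1 Review of the Model

**Dynamics.** We use the model of [5]. There are $N$ agents, a finite undirected graph $(\mathcal S,\mathcal E)$ and a finite action set $\mathcal A$. Let $\mu_t(s)$ be the fraction of agents at $s$ at time $t$, with $\mu_0$ drawn from a given law $P_0$.

An agent at $s$ taking action $a$ has *context* $x=(s,\mu_t(\mathcal N_s),a)$. The set $\mathcal X_s$ of contexts at $s$ has at most
$$K:=|\mathcal A|(N+1)^{f(1)}$$
elements. Independently of the others, the agent receives a reward and moves within $\mathcal N_s$, with a law that depends only on $x$.

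We scale rewards to $[0,1]$. A learner may replace a reward $r$ by a coin of mean $r$ without changing any value. Thus each agent draws an *outcome* $o\in\mathcal N_s\times\{0,1\}$, its next state and reward, from an unknown kernel $p(\cdot\mid x)$.

**Decentralized policies.** Let $h_t(s)$ be the empirical action distribution at $s$, with $h_t(s)=0$ if $s$ is empty. A policy $\Pi=(\Pi_s)_s$ draws $h_t(s)\sim\Pi_s(\cdot\mid\mu_t(s))$ independently across states. A *product class* is a set $\mathbf\Pi=\prod_s\mathbf\Pi_s$ with each $\mathbf\Pi_s$ nonempty and compact. Two such classes appear in [5].

- The *full class* $\mathfrak U$: the agents at $s$ draw independent actions from an arbitrary law $\pi(s,\mu_t(s))$.
- The *neural class*, which is the benchmark in (1.1): with $\zeta=(\mu(s),h(s))$ and fixed signs $b_m$,
$$\Pi_s^{\theta}(h(s)\mid\mu(s))\propto e^{\tau F(\zeta;\theta_s)},\qquad F(\zeta;\theta_s)=\frac1{\sqrt M}\sum_{m=1}^Mb_m\,\mathrm{ReLU}(\zeta^\top[\theta_s]_m),$$
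where $\tau,R>0$ and $\|\theta_s-\theta_s(0)\|_\infty\le R/\sqrt M$.

**Value function.** Let $r_{s,t}\in[0,\mu_t(s)]$ be the total reward collected at $s$ at time $t$, divided by $N$. For $\gamma\in(0,1)$, the discounted reward per agent is
$$J(\Pi)=\sum_{t\ge0}\gamma^t\sum_sJ_{s,t}(\Pi),\qquad J_{s,t}(\Pi)=\mathbb E^\Pi[r_{s,t}].$$
Note that $\sum_sJ_{s,t}\le1$. We put $J^*=\max_{\Pi\in\mathbf\Pi}J(\Pi)$.

**Localized training.** An *episode* is a run of the system from $P_0$. Each state observes the contexts and outcomes of its own agents. In one *round*, adjacent states exchange messages. As in Linial's model [11], message size and local computation are unrestricted. The graph, $P_0$, the class $\mathbf\Pi$ and a random seed are common knowledge.

### 2.2 Review of the Existing Assumptions

Assumption 5.2 of [5] requires $\mathbb P(|v^\top(\mu,h)|\le\alpha)\le c_0\alpha$ for all unit vectors $v$ and all $\alpha\ge0$, under the stationary and visitation measures. Assumption 5.9 requires in particular that, at every stationary point $\widetilde\theta$,
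$$\frac{d\sigma_{\theta^*}}{d\sigma_{\widetilde\theta}}(\mu,h)-\frac{d\bar\sigma_{\theta^*}}{d\bar\sigma_{\widetilde\theta}}(\mu)=\sum_su_s(\mu(s),h(s))\tag{2.1}$$
for some functions $u_s$. Here $\sigma_\theta$ is the discounted visitation measure of $(\mu,h)$, and $\bar\sigma_\theta$ is its first marginal.

**Proposition 2.1.** *(i) If the vector $(\mu,h)$ has dimension at least two, Assumption 5.2 of [5] fails.*

*(ii) If (2.1) holds, then for every $\mu$ visited with positive probability, $\Pi^{\widetilde\theta}_s(\cdot\mid\mu(s))=\Pi^{\theta^*}_s(\cdot\mid\mu(s))$ for all but at most one state $s$.*

The proof is in Appendix A. Part (ii) is the reason we look for a method that does not pass through stationary points.

## 3 Analysis of the Local Dependency

This section gives two structural facts, one on the dynamics and one on the graph. Both are proved in Appendix B.

### 3.1 Dependence Cones

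The *record* $X_{y,u}$ consists of $h_u(y)$ and the outcomes of the agents at state $y$ at time $u$, listed by action and then by label. The *cone* of $(s,t)$ is
$$\mathcal C_{s,t}=\{(y,u):0\le u\le t,\ y\in\mathcal N_s^{2(t-u)}\}.$$
The next lemma is an exact form of the finite propagation that underlies exponential decay in [5, 14].

**Lemma 3.1** (Cone Factorization). *Under $\Pi$, the joint law of $\mu_0$ and the records in $\mathcal C_{s,t}$ is*
$$P_0(\mu_0)\prod_{(y,u)\in\mathcal C_{s,t}}\Big[\Pi_y(h_u(y)\mid\mu_u(y))\prod_ip(o_i\mid x_i)\Big],\tag{3.1}$$
*where $i$ runs over the agents at $y$ at time $u$, with contexts $x_i$ and outcomes $o_i$. Every argument in (3.1) is determined by $\mu_0$ and these records. In particular, $J_{s,t}(\Pi)$ depends only on the $\Pi_y$ with $y\in\mathcal N_s^{2t}$.*

### 3.2 Random Partition of the Network

Fix an integer $\lambda\ge1$. Draw $\varrho$ uniformly from $\{2\lambda+1,\dots,3\lambda\}$, and independently order $\mathcal S$ uniformly at random. The *leader* of $s$ is the first state of $\mathcal N_s^\varrho$. A *cluster* is the set of all states with a given leader. Put
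$$\Gamma=1+\max_s\log\frac{|\mathcal N_s^{4\lambda}|}{|\mathcal N_s^{\lambda}|}\ \le\ 1+\log|\mathcal S|.$$
If the graph is *doubling*, meaning that $|\mathcal N_s^{2j}|\le c_1|\mathcal N_s^j|$ for all $s$ and $j\ge1$, then $\Gamma\le1+2\log c_1$.

**Lemma 3.2** ([3, 12]). *For every $s$ and every integer $j\ge0$, the set $\mathcal N_s^j$ meets more than one cluster with probability at most $2j\Gamma/\lambda$.*

## 4 Algorithm Design

Fix a radius $k$ and put $H=\lfloor k/2\rfloor$. Episodes run over the times $0,\dots,H$. The critic builds, for each $s$ and $t\le H$, an estimate $\widehat J_{s,t}$ of the whole function $J_{s,t}$. The actor then maximizes these estimates cluster by cluster.

### 4.1 Critic

**Critic I: reweighting.** For the neural class, run $B$ episodes under the initial policy. With the superscript $l$ marking the episode, state $s$ sets
$$\widehat J_{s,t}(\Pi^\theta)=\frac1B\sum_{l=1}^Br^l_{s,t}\,L_l(\theta),\qquad L_l(\theta)=\prod_{(y,u)\in\mathcal C_{s,t}}\frac{\Pi_y^\theta(h^l_u(y)\mid\mu^l_u(y))}{\Pi_y^{\theta(0)}(h^l_u(y)\mid\mu^l_u(y))}.\tag{4.1}$$
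Collecting the data takes $k$ rounds.

**Critic II: pessimistic exploration.** For any product class, this critic builds lower estimates $\underline p_0,\dots,\underline p_H$ of $p$, each of total mass at most one. Replace $p$ by $\underline p_u$ in the time-$u$ factors of (3.1), and use the resulting weights to define two quantities.

- $\widehat J_{s,t}(\Pi)$ is the weighted sum of $r_{s,t}$.
- For $x\in\mathcal X_s$, $q_t^\Pi(x)$ is the weight of the event that some agent has context $x$ at time $t$. Here the time-$t$ outcomes and their factors are left out, so only $\underline p_0,\dots,\underline p_{t-1}$ are used.

> **Algorithm 1: Localized Pessimistic Exploration**
>
> Set $n=\lfloor B/((H+1)f(2k)K)\rfloor$ and $\iota=\log(5(H+1)f(1)K|\mathcal S|B)$. Color the states greedily with $f(2k)$ colors, so that states of equal color are more than $2k$ apart. Number the contexts of each state. For $t=0,\dots,H$:
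>
> 1. For each $x\in\mathcal X_s$, state $s$ finds $\Pi^{t,x}\in\arg\max_{\Pi\in\mathbf\Pi}q_t^\Pi(x)$ and sends it to $\mathcal N_s^{2t}$.
> 2. For each color and each $j\le K$, run $n$ episodes. For every $s$ of that color that has a $j$-th context $x$, the states in $\mathcal N_s^{2t}$ follow $\Pi^{t,x}$. All other states follow a fixed policy. Whenever $x$ occurs at time $t$, state $s$ stores the outcome of the first agent with that context.
> 3. If $m$ outcomes were stored for $(t,x)$, with empirical law $\widehat p$, set $\underline p_t(o\mid x)=(\widehat p(o)-\sqrt{\iota/m})_+$, or $0$ if $m=0$. State $s$ sends these values to $\mathcal N_s^k$.

The neighborhoods in Step 2 are disjoint. Algorithm 1 uses at most $B$ episodes and $2k(H+1)\le k(k+2)$ rounds.

### 4.2 Actor

For both critics, $\widehat J_{s,t}$ is continuous and depends only on the $\Pi_y$ with $y\in\mathcal N_s^{2t}$. Given a partition, call $(s,t)$ *interior* if $t\le H$ and $\mathcal N_s^{2t}$ lies in one cluster.

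> **Algorithm 2: LTDE-Cluster-AC**
>
> Input: integers $k\ge0$, $B\ge1$ and $T=6\lambda$.
>
> 1. Run Critic I or Critic II.
> 2. Draw the partition of Section 3.2 from the common seed. Each state sends its functions $\widehat J_{s,t}$ to its leader.
> 3. The leader of each cluster $U$ maximizes $\sum\gamma^t\widehat J_{s,t}$ over $\prod_{y\in U}\mathbf\Pi_y$, where the sum is over interior pairs with $s\in U$. It returns to each $y\in U$ its component $\widehat\Pi_y$ of the maximizer.

Every state is within distance $3\lambda$ of its leader, so Steps 2 and 3 take $T$ rounds. The output belongs to $\mathbf\Pi$ and is executed without communication between states.

## 5 Convergence of the Critic and the Actor

**Convergence of the Critic.** We measure the critic uniformly over the class:
$$\varepsilon_{\rm critic}=\mathbb E\sup_{\Pi\in\mathbf\Pi}\sum_{t\le H}\gamma^t\sum_s\big|\widehat J_{s,t}(\Pi)-J_{s,t}(\Pi)\big|.$$

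**Theorem 5.1** (Convergence of the Critic). *We have $\varepsilon_{\rm critic}\le\frac{C}{1-\gamma}\sqrt{|\mathcal S|/B}$ in both of the following cases.*

*(i) Critic I is used for the neural class, with any width and any initialization, and*
$$C=C_{\rm I}:=3\sqrt{|\mathcal A|}\;e^{12\tau R(H+1)f(k)}.$$

*(ii) Critic II is used for any product class, and*
$$C=C_{\rm II}:=\frac{11\,Nf(1)K\sqrt{(H+1)f(2k)\,\iota}}{1-\gamma}.$$

The constant $C_{\rm I}$ involves neither $N$ nor $M$. The constant $C_{\rm II}$ is polynomial in $k$ and in the neighborhood size $f(2k)$; only the degree enters an exponent. The proofs are in Appendices C.1 and C.2.

**Convergence of the Actor.** The following is the main result.

**Theorem 5.2** (Global Optimality). *Let the graph, $N$, $P_0$, $p$ and $\gamma\in(0,1)$ be arbitrary. In either case of Theorem 5.1, Algorithm 2 uses at most $B$ episodes and $T+k(k+2)$ rounds, and*
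$$\mathbb E\big[J^*-J(\widehat\Pi)\big]\le\frac1{1-\gamma}\left(2C\sqrt{\frac{|\mathcal S|}B}+\gamma^{(k+1)/2}+\frac{24\,\gamma\,\Gamma}{(1-\gamma)\,T}\right).\tag{5.1}$$

The proof is in Appendix C.3. Making each of the three terms at most $\epsilon/3$ gives the following.

**Corollary 5.3.** *Fix $\gamma$, let $\epsilon\in(0,1)$, and take $k=\lceil\frac2{1-\gamma}\log\frac3{(1-\gamma)\epsilon}\rceil$. Then the expected gap is at most $\epsilon$ after $O(\epsilon^{-1}(1+\log|\mathcal S|))$ rounds, or $O(\epsilon^{-1})$ rounds on doubling graphs, with*

- *$B=O(C_{\rm I}^2|\mathcal S|\epsilon^{-2})$ episodes for the neural class, or*
- *$B=\widetilde O(N^2f(1)^2K^2f(2k)|\mathcal S|\epsilon^{-2})$ episodes for any product class, including $\mathfrak U$.*

At bounded degree and fixed accuracy, the first count is linear in $|\mathcal S||\mathcal A|$ and free of $N$. It is in general superpolynomial in $1/\epsilon$. The second count is polynomial in $N$, $|\mathcal S|$ and $|\mathcal A|$ at bounded degree, because $f(2k)\le|\mathcal S|$, and its order in $\epsilon$ is $\widetilde O(\epsilon^{-2})$.

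A cluster has at most $f(T/2)$ states. On a grid of fixed dimension this is polynomial in $1/\epsilon$, whatever the size of the grid. On a graph of small diameter, a cluster may be the whole graph.

**Remark 5.4** (Networks of Agents). In the model of [14], agent $i$ stays at node $i$, has a finite local state $s_i$, and draws $a_i\sim\pi_i(\cdot\mid s_i)$. Its reward and next local state depend on $(s_{\mathcal N_i},a_i)$. Take $(i,s_{\mathcal N_i},a_i)$ as the context, the next local state and reward as the outcome, and the action and outcome as the record. Then (3.1) holds, with $\pi_i$ in place of $\Pi_y$.

Apart from (3.1), the proofs for Critic II and the actor use only the numbers of agents, contexts and outcomes. Hence (5.1) holds in that model with $C=C_{\rm II}$, for a known initial law. Here $N=|\mathcal S|$ is the number of nodes, $K$ bounds the number of contexts per node, and $f(1)$ in $C_{\rm II}$ and $\iota$ is replaced by the largest number of local states.

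## 6 Lower Bounds

**Definition 6.1.** An algorithm has *range* $T$ if each output $\widehat\Pi_s$ can be realized as a function of the kernels of the states in $\mathcal N_s^T$ and of one shared random element whose law does not depend on $p$.

This allows exact knowledge of all nearby kernels. Algorithm 2 has range at most $T+k^2$ (Appendix D.2).

Throughout this section $\mathcal A=\{-1,1\}$. The class is either $\mathfrak U$, or the neural class of any width with $\tau=R=1$, $b_m=1$ and $[\theta_s(0)]_m=(1,1,1)$. Algorithms output a member of the class. The *worst-case gap* is the supremum over $p$ of $\mathbb E[J^*-J(\widehat\Pi)]$, for a $P_0$ specified in the proof.

**Theorem 6.2** (Lower Bounds). *There is an absolute constant $c>0$ with the following properties. Parts (i) and (iii) allow centralized, adaptive algorithms and episodes of any length.*

*(i) (Episodes) On a path with an even number of states and $N=1$, every algorithm using $B\ge|\mathcal S|$ episodes has worst-case gap at least $c\sqrt{|\mathcal S|/B}$.*

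*(ii) (Range) Let $N=2$ and $T\ge1$. On a cycle with at least $4T+6$ states, every algorithm of range $T$ has worst-case gap at least $c\gamma/T$. For all large even $n$ and $\log_2n\le T\le n$, there is a graph of maximum degree three, with $n\le|\mathcal S|\le n^3$, on which this gap is at least $c\gamma\log|\mathcal S|/T$.*

*(iii) (The constant) For all integers $D\ge1$ and $\ell\ge0$, put $N=2D(2^{2^\ell}-1)$. There is a tree with $|\mathcal S|\le4D2^\ell$ and maximum degree at most $\max\{D,3\}$ on which the worst-case gap is at least $\gamma^{\ell+1}/4$ whenever*
$$1\le B\le\tfrac18\max\big\{e^{|\mathcal S|/60},\ (N/2D)^{D/11}\big\}.$$

*(iv) (Computation) For a small fixed $\gamma$, finding $\Pi\in\mathfrak U$ with $J^*-J(\Pi)\le\gamma^2$ is NP-hard, even when $p$ is known, $N=2$ and the maximum degree is three.*

For fixed $\gamma$, part (i) matches the factor $\sqrt{|\mathcal S|/B}$ in (5.1). For $T\ge k^2$, part (ii) matches the last term, both on doubling graphs and in general.

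Part (iii) with $\ell=0$ shows that exponential dependence on the neighborhood size is necessary. With $D$ fixed and $\ell\to\infty$, both $|\mathcal S|$ and the inverse accuracy are polylogarithmic in $N$, yet $N^{\Omega(D)}$ episodes are needed. So no assumption-free bound is both free of $N$ and polynomial in $|\mathcal S|$ and $1/\epsilon$. We do not determine the best exponents in $C_{\rm I}$ and $C_{\rm II}$, or the best powers of $1-\gamma$. The proof is in Appendix D.

# Appendix

## A Proof of Proposition 2.1

(i) There are finitely many pairs $(\mu,h)$, so one of them has positive probability. Take $v$ orthogonal to it and $\alpha=0$.

(ii) Neural policies have full support, so they all visit the same $\mu$. Fix such a $\mu$, and let $\Lambda_s=\Pi_s^{\theta^*}(\cdot\mid\mu(s))/\Pi_s^{\widetilde\theta}(\cdot\mid\mu(s))>0$. The left side of (2.1) equals $w\,(\prod_s\Lambda_s(h(s))-1)$, where $w>0$ does not depend on $h$.

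The vector $h$ ranges over a product set. A mixed difference in two coordinates $s\ne s'$ annihilates the right side of (2.1). Therefore
$$(\Lambda_s(h_1)-\Lambda_s(h_2))\,(\Lambda_{s'}(h_1')-\Lambda_{s'}(h_2'))=0$$
for all arguments. So at most one $\Lambda_s$ is nonconstant, and a constant ratio of two probability laws equals one. **Q.E.D.**

## B Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The joint law of $\mu_0$ and all records up to time $t$ is the product (3.1) taken over all $(y,u)$ with $u\le t$. The bracket at $(y,u)$ is a probability law for $X_{y,u}$. It depends on the past only through $\mu_u(\mathcal N_y)$.

Agents move at most one edge per step. For $u\ge1$, $\mu_u(\mathcal N_y)$ is therefore determined by the records $X_{y',u-1}$ with $y'\in\mathcal N_y^2$. If $(y,u)\in\mathcal C_{s,t}$, these pairs also lie in $\mathcal C_{s,t}$. Thus no bracket inside the cone involves a record outside it. Sum out the outside records in decreasing order of time. Each of their brackets sums to one. **Q.E.D.**

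*Proof of Lemma 3.2.* The cases $j=0$ and $j>\lambda$ are trivial, so let $1\le j\le\lambda$. Suppose the first state $z$ of $\mathcal N_s^{\varrho+j}$ lies in $\mathcal N_s^{\varrho-j}$. For every $y\in\mathcal N_s^j$ we have $z\in\mathcal N_y^\varrho\subset\mathcal N_s^{\varrho+j}$, so $z$ is the leader of $y$.

Put $\beta(i)=\log|\mathcal N_s^i|$. Given $\varrho$, the probability that $\mathcal N_s^j$ is split is thus at most
$$1-\frac{|\mathcal N_s^{\varrho-j}|}{|\mathcal N_s^{\varrho+j}|}\le\beta(\varrho+j)-\beta(\varrho-j).$$
Sum this over the $\lambda$ values of $\varrho$. Only increments $\beta(i)-\beta(i-1)$ with $\lambda<i\le4\lambda$ occur, each at most $2j$ times. The average is at most $2j(\beta(4\lambda)-\beta(\lambda))/\lambda$. **Q.E.D.**

## C Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1(i): Reweighting

Let $\epsilon_1,\dots,\epsilon_B$ be independent uniform signs. We use two facts from [15, Lemmas 26.2 and 26.9].

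- *Symmetrization.* For i.i.d. $Z_l$ and a bounded class of functions $\varphi$, $\ \mathbb E\sup_\varphi\pm\big(\frac1B\sum_l\varphi(Z_l)-\mathbb E\varphi(Z_1)\big)\le\frac2B\mathbb E\sup_\varphi\sum_l\epsilon_l\varphi(Z_l)$.
- *Contraction.* For bounded $V\subset\mathbb R^B$ and $L$-Lipschitz maps $\psi_l$, $\ \mathbb E\sup_{v\in V}\sum_l\epsilon_l\psi_l(v_l)\le L\,\mathbb E\sup_{v\in V}\sum_l\epsilon_lv_l$.

Fix $s$ and $t\le H$. Put $\alpha=\tau R$ and $\nu=(H+1)f(k)\ge|\mathcal C_{s,t}|$. Condition on the data and write $w_l=r^l_{s,t}$. For functions $\varphi_l(\theta)$, define
$$\mathcal R(\varphi)=\mathbb E_\epsilon\sup_\theta\sum_l\epsilon_lw_l\varphi_l(\theta).$$
This functional is convex and subadditive. Contraction applies to it as well, through the maps $z\mapsto w_l\psi_l(z/w_l)$ for the indices with $w_l>0$.

*Step 1: the energy.* Fix a state $y$ and write $[\theta_y]_m=[\theta_y(0)]_m+\xi_m/\sqrt M$, where $\|\xi_m\|_\infty\le R$. Then
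$$g_\theta(\zeta):=\tau\big(F(\zeta;\theta_y)-F(\zeta;\theta_y(0))\big)=\frac\tau M\sum_m\psi_{m,\zeta}(\xi_m^\top\zeta),$$
where each $\psi_{m,\zeta}$ is 1-Lipschitz and vanishes at zero. Inputs lie in $\mathbb R^{1+|\mathcal A|}$ and satisfy $\|\zeta\|_1\le2$ and $\|\zeta\|_2^2\le2$. Hence $|g_\theta|\le2\alpha$. For any inputs $\zeta_1,\dots,\zeta_B$, contraction gives
$$\mathcal R(g_\theta(\zeta_l))\le\alpha\,\mathbb E_\epsilon\Big\|\sum_l\epsilon_lw_l\zeta_l\Big\|_1\le\alpha\sqrt{2(1+|\mathcal A|)}\,\|w\|_2\le2\alpha\sqrt{|\mathcal A|}\,\|w\|_2.\tag{C.1}$$

*Step 2: one likelihood ratio.* The logarithm of the factor $(y,u)$ in (4.1) is $g_\theta(\mu^l_u(y),h^l_u(y))-\log Z_l(\theta)$, where
$$Z_l(\theta)=\mathbb E_{h_l'}\,e^{g_\theta(\mu_u^l(y),h_l')},\qquad h_l'\sim\Pi_y^{\theta(0)}(\cdot\mid\mu^l_u(y)).$$
This logarithm is at most $4\alpha$. The function $-\log$ on $[e^{-2\alpha},\infty)$ and the function $\exp$ on $(-\infty,2\alpha]$ are both $e^{2\alpha}$-Lipschitz. Apply contraction to $-\log$, move the average over the $h_l'$ outside by convexity, and apply contraction to $\exp$. By (C.1),
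$$\mathcal R(-\log Z_l)\le2\alpha e^{4\alpha}\sqrt{|\mathcal A|}\,\|w\|_2.$$

*Step 3: the cone.* Summing over the cone gives $\log L_l\le4\alpha\nu$ and $\mathcal R(\log L_l)\le4\alpha\nu e^{4\alpha}\sqrt{|\mathcal A|}\|w\|_2$. One more contraction, together with $4\alpha\nu\le e^{4\alpha\nu-1}$ and $\nu\ge1$, yields
$$\mathcal R(L_l)\le4\alpha\nu\,e^{4\alpha(\nu+1)}\sqrt{|\mathcal A|}\,\|w\|_2\le e^{12\alpha\nu-1}\sqrt{|\mathcal A|}\,\|w\|_2.$$

*Step 4: summation.* Let $D(\theta)=\widehat J_{s,t}(\Pi^\theta)-J_{s,t}(\Pi^\theta)$. By Lemma 3.1, $L_l(\theta)$ is the likelihood ratio of the records in the cone, so $\mathbb ED(\theta)=0$.

Put $a_s=(\mathbb E\mu_t(s)^2)^{1/2}$, under the initial policy. Then $\mathbb E\|w\|_2\le a_s\sqrt B$. Since $L_l(\theta(0))=1$, also $\mathbb E|D(\theta(0))|\le a_s/\sqrt B$. Now $\sup|D|\le|D(\theta(0))|+\sup D+\sup(-D)$, so symmetrization gives
$$\mathbb E\sup_\theta|D|\le\big(1+4e^{12\alpha\nu-1}\sqrt{|\mathcal A|}\big)\frac{a_s}{\sqrt B}\le\frac{C_{\rm I}\,a_s}{\sqrt B}.$$
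Finally, $\sum_sa_s^2\le1$, so $\sum_sa_s\le\sqrt{|\mathcal S|}$. Sum over $s$, and then over $t$ with weights $\gamma^t$. **Q.E.D.**

### C.2 Proof of Theorem 5.1(ii): Pessimistic Exploration

If $n=0$, all $\widehat J_{s,t}$ vanish and $C_{\rm II}\sqrt{|\mathcal S|/B}\ge1$, so the claim holds. Assume $n\ge1$, and write
$$q_t(x)=\max_{\Pi\in\mathbf\Pi}q_t^\Pi(x),\qquad\Delta_t(x)=1-\sum_o\underline p_t(o\mid x).$$

*Step 1: concentration.* Fix $(t,x)$ and condition on the earlier phases. Let $q'$ be the true probability that $x$ occurs at time $t$ under $\Pi^{t,x}$. By Lemma 3.1, policies outside $\mathcal N_s^{2t}$ do not affect $q'$. So the count $m$ is binomial with parameters $(n,q')$. Given $m$, the stored outcomes are i.i.d. with law $p(\cdot\mid x)$.

By the inequalities of Hoeffding and Chernoff, the following hold except with probability $4f(1)e^{-2\iota}+e^{-\iota}$:

- if $m\ge1$, then $|\widehat p(o)-p(o\mid x)|\le\sqrt{\iota/m}$ for each of the at most $2f(1)$ outcomes $o$;
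- if $nq'\ge8\iota$, then $m\ge nq'/2$.

There are at most $(H+1)K|\mathcal S|$ pairs $(t,x)$. So all these statements hold on an event $\Omega_0$ of probability at least $1-1/B$.

*Step 2: the missing mass.* On $\Omega_0$ we have $\underline p_u\le p$ for every $u$. Comparing the products (3.1) term by term gives $q'\ge q_t(x)$. If $nq_t(x)\ge8\iota$, then $m\ge nq_t(x)/2$ and $\Delta_t(x)\le4f(1)\sqrt{\iota/m}$. Otherwise $q_t(x)<8\iota/n$ and $\Delta_t(x)\le1$. In both cases,
$$\Delta_t(x)\sqrt{q_t(x)}\le6f(1)\sqrt{\iota/n}.\tag{C.2}$$

*Step 3: a marking argument.* Fix data in $\Omega_0$ and any $\Pi\in\mathbf\Pi$. Run the true system afresh under $\Pi$. When an agent with context $x$ draws outcome $o$ at time $u$, *mark* it independently with probability $1-\underline p_u(o\mid x)/p(o\mid x)$.

The modified product (3.1) is then the probability of seeing the given records with no mark in the cone. In particular,
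$$J_{s,t}(\Pi)-\widehat J_{s,t}(\Pi)=\mathbb E\big[r_{s,t}\mathbf 1\{\text{some mark in }\mathcal C_{s,t}\}\big].\tag{C.3}$$

Let $G_t$ be the event that no mark occurs anywhere before time $t$. Let $e_t(x)$ be the expectation of $\mathbf 1_{G_t}$ times the number of agents with context $x$ at time $t$. Then
$$\sum_xe_t(x)\le N,\qquad e_t(x)\le Nq_t^\Pi(x)\le Nq_t(x).$$
An agent with context $x$ is marked with probability $\Delta_t(x)$. A union bound, (C.2) and the Cauchy–Schwarz inequality give
$$\mathbb P(G_t\setminus G_{t+1})\le\sum_xe_t(x)\Delta_t(x)\le6f(1)\sqrt{\frac{N\iota}n}\sum_x\sqrt{e_t(x)}\le6Nf(1)\sqrt{\frac{K|\mathcal S|\iota}n}=:\delta.$$
By (C.3) and $\sum_sr_{s,t}\le1$,
$$\sum_s|J_{s,t}(\Pi)-\widehat J_{s,t}(\Pi)|\le\mathbb P(G_{t+1}^c)\le(t+1)\delta.$$
This holds on $\Omega_0$ for every $\Pi\in\mathbf\Pi$.

*Step 4: summation.* Off $\Omega_0$, each $\underline p_u$ is still dominated by some probability kernel. So $\widehat J_{s,t}$ is at most the mean reward in a system with those time-dependent kernels, to which Lemma 3.1 applies unchanged. Hence $\sum_s\widehat J_{s,t}\le1$, and
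$$\varepsilon_{\rm critic}\le\frac\delta{(1-\gamma)^2}+\frac2{(1-\gamma)B}.$$
The claim follows from $n\ge B/(2(H+1)f(2k)K)$ and $6\sqrt2+2\le11$. **Q.E.D.**

### C.3 Proof of Theorem 5.2: Global Optimality

The episodes and rounds were counted in Section 4. Let $W(\Pi)$ be the sum of $\gamma^tJ_{s,t}(\Pi)$ over all interior pairs, and define $\widehat W$ in the same way from $\widehat J_{s,t}$.

Each interior term depends on the policies of one cluster only, and $\mathbf\Pi$ is a product. So $\widehat\Pi$ maximizes $\widehat W$ over all of $\mathbf\Pi$. Fix an optimal $\Pi^*$. Since rewards are nonnegative,
$$J(\widehat\Pi)\ge W(\widehat\Pi)\ge W(\Pi^*)-2\sup_\Pi|W(\Pi)-\widehat W(\Pi)|.$$
The supremum has expectation at most $\varepsilon_{\rm critic}$.

By Lemma 3.2, a pair $(s,t)$ with $t\le H$ fails to be interior with probability at most $4t\Gamma/\lambda$. The policy $\Pi^*$ does not depend on the partition, and $\sum_sJ_{s,t}(\Pi^*)\le1$. Therefore
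$$J^*-\mathbb EW(\Pi^*)\le\sum_{t>H}\gamma^t+\sum_{t\le H}\gamma^t\,\frac{4t\Gamma}\lambda\le\frac{\gamma^{H+1}}{1-\gamma}+\frac{4\gamma\Gamma}{(1-\gamma)^2\lambda}.$$
Now use $H+1\ge(k+1)/2$, $T=6\lambda$ and Theorem 5.1. **Q.E.D.**

## D Proof of Theorem 6.2

In each instance below, actions matter only for an agent that is alone at its state. Let $\bar a_s$ be the mean action of such an agent at $s$. The $\bar a_s$ range freely over $[-\kappa,\kappa]$, with $\kappa=1$ for $\mathfrak U$. For the neural class all weights and inputs are nonnegative, so $F$ is linear in $\theta_s$. The log-odds then range over $[-2,2]$, and $\kappa=\tanh1>3/4$.

Unless stated otherwise, agents stay where they are and earn nothing. In parts (i)–(iii) the kernel depends on a vector $z$ of independent uniform signs, and we bound the average gap over $z$.

### D.1 Episodes

Split the path into $m=|\mathcal S|/2$ adjacent pairs $(s_j,s_j')$. The agent starts at a uniformly chosen $s_j$. Action $a$ earns a Bernoulli reward of mean $\frac12+\delta z_ja$, where $\delta=\frac18\sqrt{m/B}$, and the agent moves to $s'_j$ for good. The gap is $\frac\delta m\sum_j(\kappa-z_j\bar a_{s_j})$.

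Changing $z_j$ affects only episodes that start at $s_j$, of which $B/m$ are expected. Each contributes relative entropy $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$. By the chain rule, the total is at most $1/4$. By Pinsker's inequality, the two laws of the output are within total variation $1/2$. Hence $\mathbb E[z_j\bar a_{s_j}]\le\kappa/2$, and the average gap is at least $\kappa\delta/2$. **Q.E.D.**

### D.2 Range

We first check the range of Algorithm 2. Generate each record of each episode from its own uniform variable. These variables, the initial states and the seed form the shared random element. The records in $\mathcal C_{s,t}$ are then functions of this element and of the kernels and policies on $\mathcal N_s^{2t}$.

So Critic I has range at most $2H$. In Critic II, phase $t$ increases the range by at most $2t$, and forming $\widehat J_{s,t}$ adds at most $2H$. The total is at most $H(H+3)\le k^2$. The actor adds $T$.

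*Step 1: a meeting problem.* Orient the edges and give each edge $e$ a sign $\omega_e$. The two agents start at the ends of a uniformly chosen edge $e=(s,s')$. While they occupy its two ends, their contexts identify $e$. The agent at $s$ crosses $e$ if and only if its action is $1$. The agent at $s'$ crosses if and only if its action is $-\omega_e$. Once together, they stay and each earns $1$ per step.

They meet when exactly one of them crosses, that is, when the product of their actions is $\omega_e$. Otherwise $\mu$ is unchanged. Thus
$$J=\frac1{|\mathcal E|}\sum_e\sum_{t\ge1}\gamma^t\big(1-(1-\alpha_e)^t\big),\qquad\alpha_e=\frac{1+\omega_e\bar a_s\bar a_{s'}}2.\tag{D.1}$$

Take $\omega_e=z_sz_{s'}$. The choice $\bar a=\kappa z$ maximizes every $\alpha_e$ at once. Given $z$ and the output, draw independent signs $\sigma_s$ with means $z_s\bar a_s/\kappa$. Every term of (D.1) is nondecreasing in $\alpha_e$, so keeping only $t=1$ gives
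$$\mathbb E[J^*-J(\widehat\Pi)]\ge\frac{\gamma\kappa^2}{|\mathcal E|}\sum_{(s,s')\in\mathcal E}\mathbb P(\sigma_s\ne\sigma_{s'}).\tag{D.2}$$

*Step 2: distant states disagree.* Condition on the shared random element. Then $\bar a_s$ is a function of $z$ on $\mathcal N_s^{T+1}$ and is invariant under $z\mapsto-z$. So $z_s\bar a_s$ has mean zero. These variables are independent for two states more than $2T+2$ apart. For any such pair, $\mathbb P(\sigma_s\ne\sigma_{s'})=1/2$.

*Step 3: cycles.* Every arc of $2T+3$ edges contains a disagreeing edge with probability at least $1/2$. Averaging over arcs, the right side of (D.2) is at least $\gamma\kappa^2/(4T+6)$.

*Step 4: subdivided expanders.* By [2], there is $\eta>0$ such that for all large even $n$, some 3-regular graph on $n$ vertices has at least $\eta\min\{|U|,n-|U|\}$ edges leaving every vertex set $U$. Replace each edge by a path of $\ell=\lceil(2T+2)/\log_2(n/6)\rceil$ edges.

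At most $3\cdot2^{(2T+2)/\ell}\le n/2$ original vertices lie within distance $2T+2$ of a given one. Let $U$ be the set of original vertices with $\sigma_s=1$. Step 2 gives $\mathbb E[|U|(n-|U|)]\ge n^2/8$.

Each path replacing an edge that leaves $U$ contains a disagreeing edge. Since $\min\{|U|,n-|U|\}\ge|U|(n-|U|)/n$, at least $\eta n/8$ of the $3n\ell/2$ edges disagree in expectation. So (D.2) is at least $\gamma\kappa^2\eta/(12\ell)$. For $n\ge36$ and $\log_2n\le T\le n$, we have $\ell\le9T/\log_2n$ and $n\le|\mathcal S|\le n^3$, which gives the claim. **Q.E.D.**

### D.3 The Constant

Put $b=2^\ell$ and $m=Db$. Join a *center* to the roots of $D$ complete binary trees of depth $\ell$. Number the leaves of each tree by $i=0,\dots,b-1$. Attach a *source* to each leaf and a *sink* to each source. Then $|\mathcal S|=4m+1-D\le4m$.

Initially each source holds one agent and leaf $i$ holds $2^i-1$ agents. This accounts for $N/2$ agents, and the rest are at the center. The moves are as follows.

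- An agent at a source moves to its leaf if its action is $1$, and to its sink otherwise.
- Agents at the center, the roots and the sinks never move.
- Agents at a leaf $i$ that is not a root move to the parent if and only if they number $2^i$.
- Agents at the remaining tree vertices move to the parent.

Let $a\in\{-1,1\}^m$ list the actions at the sources at time $0$. The roots are empty before time $\ell+1$. From then on, root $j$ holds $\sum_i2^i\mathbf 1\{a_{j,i}=1\}$ agents, so the context at the center determines $a$.

Call $a$ a *success* if $a\ne(-1,\dots,-1)$ and $\langle a,z\rangle\ge3m/8$. Agents at the center earn $1$ exactly when the root counts encode a success. Hence
$$J=\frac{\gamma^{\ell+1}}{2(1-\gamma)}\,\mathbb P(\text{success}).$$

Let $\beta=e^{-m/15}$. By Hoeffding's inequality, the policy $\bar a=\frac34z$ fails with probability at most $e^{-9m/128}+(7/8)^m\le2\beta$. By the same inequality, a fixed $a$ is a success with probability at most $\beta$ over $z$.

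Regard one run of the output policy as episode $B+1$. Couple the algorithm with its run on the model in which all rewards are zero. The two runs agree until the first success, and in the second run all action vectors are independent of $z$. So the output succeeds with probability at most $(B+1)\beta$.

If $1\le B\le e^{m/15}/8$, then $(B+3)\beta\le1/2$, and the average gap is at least $\gamma^{\ell+1}/4$. Finally, $m\ge|\mathcal S|/4$ and $2^m\ge(N/2D)^D$ give $e^{m/15}\ge\max\{e^{|\mathcal S|/60},(N/2D)^{D/11}\}$. **Q.E.D.**

### D.4 Computation

Take $\omega_e=-1$ for all $e$ in (D.1), and let $\gamma\le1/2$. The average $\bar\alpha$ of the $\alpha_e$ is the expected fraction of edges cut by independent signs with means $\bar a_s$. Its maximum over $\mathfrak U$ is the maximum cut fraction, which is at least $1/2$.

By (D.1), $0\le J-\gamma\bar\alpha\le2\gamma^2$. So a policy with gap at most $\gamma^2$ has $\bar\alpha$ within $3\gamma$ of the maximum. Rounding by conditional expectations gives a cut within a factor $1-6\gamma$ of the optimum. Maximum cut is APX-complete on graphs of maximum degree three [1], so finding such a cut is NP-hard when $\gamma$ is small enough. **Q.E.D.**
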